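# Approximation Limits of Graph Multiview Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Graph multiview canonical correlation analysis (GMCCA) has a closed-form solution because it matches all views to one whitened representation. It thereby avoids the pairwise criterion, which whitens each view and matches different views across the edges of a source graph. This paper determines how much is lost, and how much efficient methods can recover. Let $\kappa$ be the condition number of $I+\gamma D$, where $D$ is the degree matrix and $\gamma$ the regularization weight. For $M\ge3$ views, whitening the output of a suitably tuned GMCCA comes within a factor $96\kappa$ of the optimal pairwise cost. For every fixed $M\ge4$, with the number of components part of the input, a factor $c\kappa$ is NP-hard in every prescribed range of positive degrees, where $c>0$ is universal. On individual graphs, a smoothed variant replaces $\kappa$ by a generalized eigenvalue that can be far smaller. For $M\ge4$, and unless P = NP, this variant is optimal up to a universal factor and an additive term sublinear in the number of nodes, on every efficiently constructible bounded-degree graph sequence for which these eigenvalues converge. The lower bounds rest on a constant-gap hardness theorem for common isotropic subspaces of just three quadratic forms.

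**Index Terms**—Canonical correlation analysis, Laplacian regularization, multiview learning, hardness of approximation, expander graphs

## I. Introduction

Social, biological, and sensing applications often supply several feature sets for the same entities, together with a network linking those entities. Multiview canonical correlation analysis (MCCA) extracts what the feature sets have in common. Its sum-of-correlations (SUMCOR) form matches the views pair by pair, while its maximum-variance (MAXVAR) form matches each view to a shared representation [9].

Chen, Wang, Shen, and Giannakis [6] brought the network into two-view SUMCOR by penalizing disagreement between the views across each edge. They then replaced this cost with a surrogate that has an analytical solution. As noted in [5, Remark 2], that step does not readily extend to more views. Chen, Wang, and Giannakis [5] therefore turned to MAXVAR and obtained GMCCA, which needs one eigendecomposition for any number of views. This leaves open how good GMCCA is for the pairwise cost it replaced, and whether another efficient method could do much better.

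SUMCOR is known to be NP-hard through a reduction whose number of views grows with the instance [12]. Related problems with orthogonality constraints are also NP-hard, including quadratic optimization over the Stiefel manifold [10] and the unbalanced Procrustes problem [13]. These results do not say how well the graph-regularized cost can be approximated, and we know of no earlier bound on that ratio in either direction.

The present paper gives matching bounds. For $M\ge3$, GMCCA followed by whitening has ratio at most $96\kappa$ (Theorem 1). A smoothed variant replaces $\kappa$ by a generalized eigenvalue $\kappa_1\le\kappa$, or by a later eigenvalue $\kappa_n$ at the price of an additive error (Theorem 2). For $M\ge4$, achieving a small universal multiple of $\kappa_n$ is NP-hard on *any* family of graphs constructible in time polynomial in $n$ (Theorem 4). In particular, on connected unweighted graphs with $N$ nodes and $\gamma=1$, GMCCA has ratio $O(N)$, while $N^{1-\varepsilon}$ is NP-hard for four views. All lower bounds use worst-case data and a growing number of components. They do not cover two or three views.

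The key step (Theorem 3) concerns subspaces on which given quadratic forms vanish. Independent sets were encoded as isotropic subspaces in [2], and as linear constraints on the Stiefel manifold in [10], with a number of constraints that grows with the graph. Here only three forms are available, their norms must stay bounded, and the gap must be proportional to the dimension. We meet these demands by adapting two known devices: packing many matrices into the blocks of a few [8], and building quantum expanders from expanding groups [3]. On the algorithmic side, polar rounding of eigenvectors is familiar from synchronization [1], and Laplacian-regularized covariances appear in [4].

*Notation*: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|A\|_K^2:=\mathrm{Tr}(AKA^\top)$. An isometry is a matrix with orthonormal columns. The operator $\operatorname{avg}$ averages over $m=1,\dots,M$, and $C$ denotes universal constants that may change between occurrences. As in [5], algorithms use exact eigenvalue and singular value decompositions (SVDs) as primitives.

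## II. Preliminaries

Let the views $X_m\in\mathbb R^{D_m\times N}$ have centered rows and full row rank, and let $d\le\min_m D_m$. Write $P_m$ for the projector onto the row space of $X_m$. The source graph has symmetric weights $w_{ij}\ge0$, degree matrix $D$, and Laplacian $L=D-W$. Nodes are numbered so that the degrees satisfy $\delta_1\le\dots\le\delta_N$.

The canonical variables $S_m=U_m^\top X_m\in\mathbb R^{d\times N}$ have columns $s_{m,i}$. They are called feasible if $S_mS_m^\top=I$ for every $m$. Let $J^*$ be the minimum over feasible variables of

$$J:=\frac1{M(M-1)}\sum_{m\ne m'}\Big[\|S_m-S_{m'}\|_F^2+\gamma\sum_{i,j}w_{ij}\|s_{m,i}-s_{m',j}\|^2\Big].\tag1$$

For $\gamma=0$ this is SUMCOR. Up to scaling, it is the cost of [6, Sec. III], summed over components and averaged over pairs of views.

Define

$$\Omega:=I+\gamma D,\qquad\omega_n:=1+\gamma\delta_n,\qquad\kappa:=\omega_N/\omega_1,\qquad\mathcal L(A):=\gamma\,\mathrm{Tr}(ALA^\top).$$

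We repeatedly use $0\preceq\gamma L\preceq2\Omega$. Expanding the squares shows that the bracket in (1) equals

$$\|S_m-S_{m'}\|_\Omega^2+2\gamma\,\mathrm{Tr}(S_mLS_{m'}^\top).\tag2$$

Put $\bar S:=\operatorname{avg}S_m$, $R_m:=S_m-\bar S$, and

$$J_1:=\operatorname{avg}\|R_m\|_\Omega^2+\mathcal L(\bar S).$$

**Lemma 1.** *If $M\ge3$, then $J_1\le J\le3J_1$.*

*Proof.* Since $\sum_mR_m=0$, averaging (2) gives

$$J=\frac2{M-1}\operatorname{avg}\big[M\|R_m\|_\Omega^2-\mathcal L(R_m)\big]+2\mathcal L(\bar S).$$

Now use $0\le\mathcal L(R_m)\le2\|R_m\|_\Omega^2$, together with $2(M-2)/(M-1)\ge1$ and $2M/(M-1)\le3$. ∎

## III. Whitened GMCCA

GMCCA with parameter $\gamma'$ takes the rows of $S$ to be the $d$ leading eigenvectors of $\sum_mP_m-\gamma'L$ [5]. Its canonical variables $SP_m$ need not be feasible for (1), so we whiten them.

> **Algorithm 1: Whitened GMCCA.**
> 1. Run GMCCA with $\gamma'=M\gamma/\omega_N$ to obtain $S$.
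> 2. For each $m$, compute an SVD $SP_m=\sum_{i=1}^d\sigma_ip_iq_i^\top$ with all $q_i$ in the row space of $X_m$.
> 3. Output $S_m=\sum_ip_iq_i^\top$.

**Theorem 1.** *For $M\ge3$, the output of Algorithm 1 is feasible and satisfies $J\le96\kappa J^*$.*

*Proof.* Feasibility is immediate. With this $\gamma'$, GMCCA minimizes

$$\Phi(S):=\omega_N\operatorname{avg}\|S-SP_m\|_F^2+\mathcal L(S)\quad\text{subject to }SS^\top=I.$$

Because $0\le\sigma_i\le1$,

$$\|S_m-S\|_F^2=2\sum_i(1-\sigma_i)\le2\sum_i(1-\sigma_i^2)=2\|S-SP_m\|_F^2.$$

Set $a:=\operatorname{avg}\|S_m-S\|_\Omega^2$ and $a_0:=\|\bar S-S\|_\Omega^2\le a$. Then $\operatorname{avg}\|R_m\|_\Omega^2=a-a_0$ and $\mathcal L(\bar S)\le2\mathcal L(S)+4a_0$. The output therefore obeys

$$J\le3J_1\le3\big(4a+2\mathcal L(S)\big)\le24\Phi(S).$$

Let stars denote quantities at a minimizer of (1). Each $S_{m'}^*$ is admissible for $\Phi$, and $\|S^*_{m'}-S^*_{m'}P_m\|_F\le\|S^*_{m'}-S_m^*\|_F$. Averaging over $m'$ gives

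$$\begin{aligned}\Phi(S)&\le2\omega_N\operatorname{avg}\|R_m^*\|_F^2+\operatorname{avg}\mathcal L(R_m^*)+\mathcal L(\bar S^*)\\&\le(2\kappa+2)J_1^*\le4\kappa J^*.\qquad∎\end{aligned}$$

*Remark 1.* Suppose the constraints are changed to $S_m\Omega S_m^\top=I$. Substituting $S_m\Omega^{1/2}$ for $S_m$ in (2) replaces $\Omega$ by $I$, and $\gamma L$ by a matrix between $0$ and $2I$. The same proof then gives ratio $96$. Thus $\kappa$ is the price of weighting the samples differently in the cost and in the constraints.

## IV. Smoothed GMCCA

The factor $\kappa$ uses only the extreme degrees. To exploit the topology as well, define $K_n:=\omega_nI+\gamma L$ for $1\le n<N$, and

$$\kappa_n:=\max_{\substack{\mathcal V\subset\mathbf 1^\perp\\ \dim\mathcal V=n}}\ \min_{0\ne s\in\mathcal V}\ \frac{s^\top\Omega s}{s^\top K_ns}.\tag3$$

This is the $n$th largest generalized eigenvalue of $(\Omega,K_n)$ on centered vectors. It is nonincreasing in $n$ and lies in $[1/(3\kappa),\kappa]$. It is large when the graph has $n$ low-degree nodes and also supports $n$ independent smooth signals on its high-degree nodes.

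> **Algorithm 2: Smoothed GMCCA with index $n$.**
> 1. Form $Q_m=X_m^\top(X_mK_nX_m^\top)^{-1}X_m$. Take the rows of $S$ to be the $d$ leading eigenvectors of $\sum_mQ_m$.
> 2. For each $m$, compute an SVD $T_m:=\omega_nSQ_m=\sum_{i=1}^d\sigma_ip_iq_i^\top$.
> 3. Let $\mathcal E_m$ be spanned by the $d$ lowest eigenvectors of $L$ compressed to the row space of $X_m$.
> 4. Set $\tilde q_i=q_i$ whenever $\sigma_i\ge1/2$. Choose the other $\tilde q_i$ in $\mathcal E_m$ so that all $d$ vectors are orthonormal.
> 5. Output $S_m=\sum_ip_i\tilde q_i^\top$.

Step 4 is possible because, if $j$ vectors are retained, their orthogonal complement meets $\mathcal E_m$ in dimension at least $d-j$.

**Theorem 2.** *For $M\ge3$ and $1\le n<N$, the output of Algorithm 2 is feasible and satisfies*

$$J\le300\max\{1,\kappa_n\}\,\big[J^*+(n-1)\omega_N\big].$$

*Proof.* Let $e:=(n-1)\omega_N$, and introduce

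$$J_0:=\operatorname{avg}\|R_m\|_{K_n}^2+\mathcal L(\bar S)=\operatorname{avg}\big[\omega_n\|R_m\|_F^2+\mathcal L(S_m)\big].$$

If $\Pi$ projects onto the first $n-1$ nodes, then $K_n\preceq3\Omega+\omega_N\Pi$. By (3), the form $\Omega-\kappa_nK_n$ on $\mathbf 1^\perp$ has at most $n-1$ positive eigenvalues, each at most $\omega_N$. Hence $\Omega\preceq\kappa_nK_n+\omega_N\Pi'$ on $\mathbf 1^\perp$, for a projector $\Pi'$ of rank at most $n-1$.

At a feasible point, $\operatorname{avg}\|R_m\Pi\|_F^2\le\operatorname{avg}\|S_m\Pi\|_F^2\le n-1$, and likewise for $\Pi'$. The rows of $R_m$ are centered, so every feasible point satisfies

$$J_0\le3J_1+e,\qquad J_1\le\max\{1,\kappa_n\}J_0+e.\tag4$$

Completing the square shows that Steps 1–2 minimize

$$\Psi:=\operatorname{avg}\big[\omega_n\|T_m-S\|_F^2+\mathcal L(T_m)\big]$$

over $SS^\top=I$ and over $T_m$ with rows in the row space of $X_m$. Let stars again refer to a minimizer of (1). Testing $T_m=S_m^*$ and $S=S_{m'}^*$, and averaging over $m'$, gives $\min\Psi\le2J_0^*$.

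To analyze the rounding, put $\eta_i:=\|\sigma_iq_i-S^\top p_i\|$. Then $\sum_i\eta_i^2=\|T_m-S\|_F^2$, and $\eta_i\ge|1-\sigma_i|$ because $S^\top p_i$ is a unit vector. A retained vector has $\|\tilde q_i-S^\top p_i\|\le2\eta_i$. A replaced vector has $\|\tilde q_i-S^\top p_i\|\le2\le4\eta_i$. Thus

$$\|S_m-S\|_F^2\le16\|T_m-S\|_F^2.$$

The retained vectors contribute at most $4\mathcal L(T_m)$ to $\mathcal L(S_m)$. The others contribute at most the trace of $\gamma L$ on $\mathcal E_m$, which is at most $\mathcal L(S_m^*)$ by Ky Fan's principle. Since $\operatorname{avg}\|R_m\|_F^2\le\operatorname{avg}\|S_m-S\|_F^2$, the output satisfies

$$J_0\le16\min\Psi+J_0^*\le33J_0^*.\tag5$$

Lemma 1 and (4) now give $J\le99\max\{1,\kappa_n\}(3J^*+e)+3e$, which implies the claim. ∎

*Remark 2.* The proof of (5) works for any feasible comparison point, any $M\ge2$, and a different Laplacian in each view. Pairwise matching with per-view Laplacian penalties, in the spirit of [14], can therefore be approximated within a factor $33$ on arbitrary graphs. We show next that the cross-view cost (1) behaves differently.

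## V. Hardness of Three Quadratic Forms

Four views can share their loadings only if the three differences between their covariances vanish on a common subspace. This section shows that such a subspace is hard to find, even approximately. Two published results are needed.

**Fact 1** [7, Prop. 2.1.2]. Consider formulas whose clauses each contain three literals on distinct variables, with every variable occurring in five clauses. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most a fraction $1-\epsilon_0$ of the clauses can be satisfied.

**Fact 2** (Selberg; see [11, Sec. 4.4]). The Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$ with generators $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ have a spectral gap uniform in the prime $p$. Equivalently, in any orthogonal representation, every vector $\xi$ is within $C\max_j\|g_j\xi-\xi\|$ of an invariant vector.

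Given a formula with $q\ge2$ clauses, create one vertex per literal occurrence. Join occurrences that share a clause or are opposite literals. This conflict graph has $3q$ vertices and degrees at most $6$. Its independence number is the largest number of simultaneously satisfiable clauses. Let $A$ be its adjacency matrix.

Choose a prime $p\in[3q,6q]$, and identify the vertices with distinct elements of $\mathbb F_p$. Put $b:=p+1$ and $h:=3qb$. Index $\mathbb R^h$ by pairs $(v,x)$, where $v$ is a vertex and $x\in\mathbb F_p\cup\{\infty\}$. Define five symmetric integer matrices:

- $G_1,G_2,G_3$ permute the second index by the involutions $x\mapsto-x$, $x\mapsto1-x$, and $x\mapsto1/x$.
- $G_4$ is diagonal with entries $\chi_v(x):=\chi(x-v)$, where $\chi$ is the quadratic character and $\chi(0)=\chi(\infty)=0$.
- $G_5:=A\otimes I_b$.

An orthogonal matrix that nearly commutes with the first four must essentially assign one sign to each vertex.

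**Lemma 2.** *For each orthogonal $O\in\mathbb R^{h\times h}$, there is a sign vector $\zeta\in\{\pm1\}^{3q}$ with*

$$\|O-\mathrm{diag}(\zeta)\otimes I_b\|_F\le C\sum_{j=1}^4\|G_jO-OG_j\|_F.$$

*Proof.* Let $\Delta$ denote the sum on the right. The generators in Fact 2 act on the projective line by $x\mapsto x+1$ and $x\mapsto-1/x$, and each is a product of two of our involutions. Applying Fact 2 to the conjugation action gives an invariant $O'$ with $\|O-O'\|_F\le C\Delta$. The action on the projective line is doubly transitive, so the $(u,v)$ block of $O'$ has the form $\alpha_{uv}I+\beta_{uv}(\mathbf 1\mathbf 1^\top-I)$.

The standard character sums are $\sum_x\chi_v(x)=0$, $\sum_x\chi_v(x)^2=p-1$, and $\sum_x\chi_u(x)\chi_v(x)=-1$ for $u\ne v$. Since $p\ge5$, they give

$$\sum_x\big(\chi_u(x)-\chi_v(x)\big)^2=2p\ge b\quad(u\ne v),$$

$$\sum_{x\ne y}\big(\chi_u(x)-\chi_v(y)\big)^2\ge2b(p-1)-2p\ge b(b-1)\quad(\text{all }u,v).$$

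Commutation with $G_4$ multiplies entry $((u,x),(v,y))$ by $\chi_u(x)-\chi_v(y)$. Consequently

$$\|O'-\mathrm{diag}(\alpha_{vv})\otimes I_b\|_F\le\|G_4O'-O'G_4\|_F\le C\Delta.$$

Each row of $O$ has unit norm, so row $(v,x)$ of $O-\mathrm{diag}(\alpha_{vv})\otimes I_b$ has norm at least $\big|1-|\alpha_{vv}|\big|$. Replacing each $\alpha_{vv}$ by a nearest sign therefore at most doubles the error. ∎

**Theorem 3.** *There is a universal $\epsilon>0$ for which the following problem is NP-hard. The input consists of $d$ and three symmetric integer $r\times r$ matrices $F_1,F_2,F_3$, with $d\le r\le3d$ and absolute row sums at most $17$. The task is to distinguish between:*

- *(Yes) Some isometry $Z\in\mathbb R^{r\times d}$ has $Z^\top F_tZ=0$ for $t=1,2,3$.*
- *(No) Every isometry $Z\in\mathbb R^{r\times d}$ has $\sum_t\|Z^\top F_tZ\|_F^2\ge\epsilon d$.*

*Proof.* Take $d:=5h+qb$ and $r:=d+6h$. Write vectors in $\mathbb R^r$ as $(y,z)$, where $y_1,\dots,y_5,z_1,\dots,z_6\in\mathbb R^h$ and $y_6\in\mathbb R^{qb}$. Let $F_t$ be the matrix of the form $f_t$, where

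$$\begin{aligned}
f_1&:=\|z\|^2-\|y\|^2,\\
f_2&:=\sum_{j=1}^5(6-j)\big(\|z_j\|^2-\|y_j\|^2\big),\\
f_3&:=\sum_{j=1}^4\big(z_j^\top G_jz_j-y_j^\top G_jy_j+2z_j^\top z_5-2y_j^\top y_5\big)\\
&\qquad+(z_5+y_5)^\top G_5(z_5+y_5)+2z_6^\top(z_5-y_5).
\end{aligned}$$

The absolute row sums are at most $4+12+1=17$.

Suppose $z=Uy$ with $U=\mathrm{diag}(O_1,\dots,O_5,V)$, where the $O_j$ are orthogonal and $V\in\mathbb R^{h\times qb}$ is an isometry. Then $f_1$ and $f_2$ vanish. As a form in $y$, $f_3$ has the following blocks and their transposes, with $j\le4$ and all other blocks zero:

$$O_j^\top G_jO_j-G_j,\quad O_j^\top O_5-I,\quad(O_5+I)^\top G_5(O_5+I),\quad V^\top(O_5-I).\tag6$$

*Completeness.* Let $\mathcal I$ be an independent set of size $q$, and let $\Pi$ project onto the coordinates $(v,x)$ with $v\in\mathcal I$. Take every $O_j=2\Pi-I$, and let the columns of $V$ be a basis of the range of $\Pi$ that is orthonormal. All blocks in (6) vanish, so $Z=[I;U]/\sqrt2$ proves the Yes case.

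*Soundness.* Suppose an isometry $Z$ has $\sum_t\|Z^\top F_tZ\|_F^2<\epsilon d$, with $\epsilon\le1$. Write $B\approx B'$ when $\|B-B'\|_F\le C\epsilon^{1/4}\sqrt h$. All matrices below have bounded spectral norm, so these relations can be multiplied. Also, a tall or square matrix $B$ is within Frobenius distance $\|B^\top B-I\|_F$ of an isometry, because $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$.

*Step 1.* Split $\sqrt2Z$ into its $y$-rows and its $z$-rows. Their Gram matrices sum to $2I$. By the bound for $F_1$, they differ by at most $2\sqrt{\epsilon d}$ in Frobenius norm. Each part is therefore within $\sqrt{\epsilon d}$ of an isometry. After multiplying on the right by an orthogonal matrix, we obtain an isometry $U\in\mathbb R^{6h\times d}$ with

$$\big\|[I;U]^\top F_t[I;U]\big\|_F\le C\sqrt{\epsilon h},\qquad t=1,2,3.\tag7$$

*Step 2.* Fix $j\le5$, and let $\rho_i\in[0,1]$ be the squared norm of the first $jh$ entries in row $i$ of $U$. Since $\sum_i\rho_i=jh$, we may set

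$$\mu:=\sum_{i>jh}\rho_i=\sum_{i\le jh}(1-\rho_i).$$

Let $\lambda_i$ be the coefficient in $f_2$ of the square of the $i$th coordinate of $z$. The sum of the first $jh$ diagonal entries of $-[I;U]^\top F_2[I;U]$ is

$$\sum_{i\le jh}\lambda_i(1-\rho_i)-\sum_{i>jh}\lambda_i\rho_i\ge(6-j)\mu-(5-j)\mu=\mu.$$

By (7) and Cauchy–Schwarz, $\mu\le C\sqrt\epsilon\,h$.

Partition $U$ after row $jh$ and column $jh$. Its lower-left corner has squared Frobenius norm $\mu$. Its upper-right corner has squared Frobenius norm at most $\mu$, since rows have norm at most one. As $j$ varies, these corners cover all off-diagonal blocks. Hence $U$ is approximately block diagonal, and its diagonal blocks have Gram matrices $\approx I$. Rounding those blocks to isometries gives $U\approx\mathrm{diag}(O_1,\dots,O_5,V)$.

*Step 3.* By (7) with $t=3$, every block in (6) is $\approx0$. The first two families give $O_j\approx O_5$ and $G_jO_5\approx O_5G_j$ for $j\le4$. Lemma 2 then yields $O_5\approx2\Pi-I$, where $\Pi$ is the coordinate projector of some vertex set $\mathcal I$. The last two blocks give $\Pi G_5\Pi\approx0$ and $(I-\Pi)V\approx0$.

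If $\mathcal I$ spans $\ell$ edges, then

$$\|\Pi G_5\Pi\|_F^2=2b\ell,\qquad\|(I-\Pi)V\|_F^2\ge(q-|\mathcal I|)b.$$

Both are at most $C\sqrt\epsilon\,qb$. Deleting one endpoint of each edge leaves an independent set of size at least $(1-C\sqrt\epsilon)q$. Choosing $\epsilon$ so that $C\sqrt\epsilon<\epsilon_0$ completes the reduction from Fact 1. ∎

## VI. Lower Bound for Graph-Regularized MCCA

Theorem 3 can be embedded in a graph that we do not get to choose. Smooth signals on the high-degree nodes force the views to use nearly equal loadings. Low-degree nodes supply the differences between the covariances.

**Theorem 4.** *There is a universal $c>0$ with the following property. Fix $M\ge4$. Let $(\mathcal G_n,\gamma_n)$ be any sequence of rationally weighted graphs and rational parameters, computable in time polynomial in $n$, where $\mathcal G_n$ has more than $n$ nodes. Evaluate $\kappa_n$ and $\omega_n$ at $(\mathcal G_n,\gamma_n)$. Unless P = NP, no polynomial-time algorithm, given $n$, $d$, and rational views on $\mathcal G_n$, always returns a number $\hat J$ with*

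$$J^*\le\hat J\le c\,\kappa_n\,(J^*+n\omega_n).\tag8$$

*This holds even if every $X_mX_m^\top$ has condition number at most $13$.*

*Proof.* Take an instance of Theorem 3, set $F_0:=0$, and use $\mathcal G_n$ with $n:=81r\le243d$. Call the first $80r$ nodes light.

*The shared part.* Exact rational diagonalization by congruence decides whether $\Omega-\theta K_n$ has at least $n$ positive squares on $\mathbf 1^\perp$, that is, whether $\theta<\kappa_n$. In polynomial time we can thus find a power of two $\theta$ with $\kappa_n/2\le\theta<\kappa_n$.

Restricting to vectors that vanish on the light nodes leaves at least $r$ positive squares. A second diagonalization produces a rational $r$-dimensional space of such centered vectors on which $\Omega\succeq\theta K_n$. Orthogonalize a basis with respect to $K_n$, and rescale by powers of two. The resulting vectors are the rows of a rational $H\in\mathbb R^{r\times N}$ with

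$$\tfrac14\omega_nI\preceq HK_nH^\top\preceq\omega_nI,\qquad H\Omega H^\top\succeq\tfrac18\kappa_n\omega_nI.\tag9$$

In particular, $HH^\top\preceq I$ and $\gamma HLH^\top\preceq\omega_nI$.

*The view-specific part.* For $t=0,\dots,3$, the integer matrix $20I+F_t$ is diagonally dominant with trace at most $40r$. It is therefore a sum of at most $40r$ outer products of vectors $e_i$ and $e_i\pm e_j$. Place these vectors and their negatives on the light nodes, and put zeros elsewhere. This gives a centered $Y_t\in\mathbb R^{r\times N}$ with $Y_tY_t^\top=40I+2F_t$.

Assign the types $t=0,\dots,3$ to the views as evenly as possible, and set $X_m:=H+Y_t$ for a view of type $t$. The two summands have disjoint column supports, so

$$X_mX_m^\top=B_t:=B_0+2F_t,\qquad B_0:=HH^\top+40I.$$

Since $\|F_t\|\le17$, we have $6I\preceq B_t\preceq75I$. Also $40I\preceq B_0\preceq41I$.

*Yes instances.* Use the loadings $U:=Z(Z^\top B_0Z)^{-1/2}$ in every view. They are feasible because $U^\top F_tU=0$. We have $\|U^\top Y_t\|_F^2\le d$, and hence $\|U^\top Y_t\|_\Omega^2\le\omega_nd$. Moreover, $\mathcal L(U^\top H)\le\omega_nd/40$. It follows that

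$$\|S_m-S_{m'}\|_\Omega^2\le4\omega_nd,\qquad\mathcal L(S_m)\le2\mathcal L(U^\top H)+4\|U^\top Y_t\|_\Omega^2\le5\omega_nd.$$

By (2) and Cauchy–Schwarz, $J^*\le14\omega_nd$.

*No instances.* Take any feasible solution. Choose one view of each type, and call their loadings $U_0,\dots,U_3$. Each has spectral norm at most $1/\sqrt6$. Feasibility gives

$$2U_0^\top F_tU_0=U_0^\top B_tU_0-U_t^\top B_tU_t,$$

whose Frobenius norm is at most $75\|U_0-U_t\|_F$. Since $U_0^\top U_0\succeq I/41$, the isometry $Z:=U_0(U_0^\top U_0)^{-1/2}$ satisfies $\|Z^\top F_tZ\|_F\le1600\|U_0-U_t\|_F$. Therefore

$$\sum_{t=1}^3\|U_0-U_t\|_F^2\ge\epsilon d/1600^2.$$

Each type has at least $M/7$ views. Averaging over the choices of representatives gives

$$\frac1{M^2}\sum_{m<m'}\|U_m-U_{m'}\|_F^2\ge\frac{\epsilon d}{49\cdot1600^2}.$$

Off the light nodes, $S_m-S_{m'}$ equals $(U_m-U_{m'})^\top H$. As $\Omega$ is diagonal, Lemma 1 and (9) yield

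$$J\ge\operatorname{avg}\|R_m\|_\Omega^2=\frac1{M^2}\sum_{m<m'}\|S_m-S_{m'}\|_\Omega^2\ge c'\kappa_n\omega_nd$$

for a universal rational $c'>0$.

*Decision.* Set $c:=c'/600$. Under (8), a Yes instance gives $\hat J\le257c\kappa_n\omega_nd<c'\theta\omega_nd$. A No instance gives $\hat J>c'\theta\omega_nd$. Comparing $\hat J$ with this rational threshold decides the problem of Theorem 3. ∎

## VII. Consequences and Examples

### A. Graphs on which GMCCA is optimal

**Corollary 1.** *In Theorem 4, suppose that $\gamma_n>0$, that $\mathcal G_n$ has $\delta_n\le2\delta_1$, and that it contains $n+1$ disjoint node sets with two properties:*

- *all their nodes have degree at least $\delta_N/2$;*
- *each set has outgoing edge weight at most $\delta_1+1/\gamma_n$ per node.*

*Then ratio $c\kappa/8$ is NP-hard on these graphs, whereas Algorithm 1 achieves $96\kappa$.*

*Proof.* The centered combinations $s$ of the indicators of these sets form an $n$-dimensional space. Applying $(a-a')^2\le2a^2+2a'^2$ to the crossing edges gives $\gamma s^\top Ls\le2\omega_1\|s\|^2$. Also $\omega_n\le2\omega_1$ and $s^\top\Omega s\ge\omega_N\|s\|^2/2$. Hence $\kappa_n\ge\kappa/8$. ∎

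The hypothesis can be met for any fixed rational $\gamma>0$ and any rational degree range $0<\delta_{\min}\le\delta_{\max}$. Take a long cycle with weights $\delta_{\min}/2$ on one arc and $\delta_{\max}/2$ on the other. As node sets, use intervals of length at least $\gamma\delta_{\max}$ in the second arc.

For an unweighted example, take $\gamma=1$. Link $n+1$ cliques of size $k\ge3$ in a chain by single edges, and attach a path of $n$ nodes, using distinct clique nodes for all attachments. Then $\kappa=(k+1)/2$ and $N=(n+1)k+n$. Taking $k$ to be a high power of $n$ shows that ratio $N^{1-\varepsilon}$ is NP-hard on connected unweighted graphs, for every $\varepsilon>0$ and $M\ge4$. Algorithm 1 achieves $96N$ on all such graphs.

### B. A graph on which GMCCA can be improved

Take the unweighted star on $N\ge M+3$ nodes, with $M\ge3$ and $\gamma=d=1$. Here $\kappa=N/2$. For centered $s$, we have $s^\top Ls=s^\top Ds+2s_{\rm hub}^2$, so $\kappa_1\le1$. Algorithm 2 with $n=1$ thus has ratio at most $300$.

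Choose orthonormal Laplacian eigenvectors $u_0,\dots,u_M$ with eigenvalue $1$, and a unit eigenvector $v$ with eigenvalue $N$. Let view $m$ be spanned by $u_m$ and $w:=(u_0+v)/\sqrt2$. The choice $S_m=u_m^\top$ has $J=4$.

For any $\gamma'\ge0$, the GMCCA matrix leaves $\mathrm{span}(u_0,v)$ invariant and has Rayleigh quotient $M/2-\gamma'$ at $u_0$. Its eigenvalues on the remaining centered directions are at most $1-\gamma'$. Its leading centered eigenvector therefore lies in $\mathrm{span}(u_0,v)$. That eigenvector is not orthogonal to $w$, since its quotient would then be at most $-\gamma'$.

Whitening consequently returns the same vector $\pm w$ in every view, at cost $J=N+1$. On this instance, GMCCA with the constant eigenvector discarded has ratio above $\kappa/2$, however it is tuned.

### C. General bounded-degree graphs

**Corollary 2.** *Fix $M\ge4$ and a rational $\gamma$. Consider rationally weighted $N$-node graphs with uniformly bounded degrees, constructible in time polynomial in $N$. Assume that $\lim_N\kappa_{\lceil\beta N\rceil}$ exists for all small $\beta>0$, and put*

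$$\kappa_\infty:=\lim_{\beta\downarrow0}\lim_{N\to\infty}\kappa_{\lceil\beta N\rceil}.$$

*Running Algorithm 2 for all $n$ and keeping the best output achieves $301\max\{1,\kappa_\infty\}J^*+o(N)$. Achieving $(c/2)\kappa_\infty J^*+o(N)$ is NP-hard.*

*Proof.* The outer limit exists by monotonicity. For the upper bound, apply Theorem 2 with $n=\lceil\beta N\rceil$ and let $\beta\downarrow0$.

For the lower bound, fix a rational $\beta$ whose inner limit exceeds $\kappa_\infty/2$. Apply Theorem 4 to the graphs with $N=\lceil n/\beta\rceil$ nodes. For large $n$ we have $\kappa_n\ge\kappa_\infty/2$, and the term $c\kappa_nn\omega_n$ in (8) absorbs any $o(N)$ error. ∎

## VIII. Conclusions

For four or more views and a growing number of components, whitened GMCCA has the best possible order of approximation for the pairwise graph cost in terms of the degree range, unless P = NP. Topology can be exploited further through the eigenvalues $\kappa_n$. In the setting of Corollary 2, these determine the attainable ratio up to a universal factor and an additive $o(N)$ term.

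Several questions remain. The reduction needs three quadratic forms, so the exact order for two and three views is not settled here. The case of a fixed number of components is also outside its scope. Finally, the constant $c$ is inherited from Facts 1 and 2 and is far from the constants in the upper bounds.
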